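# Optimal Decoding of Calibrated Surrogates for the Multi-Label F-Measure

Claude

*Autonomous unpublished manuscript*

## Abstract

The $F_\beta$-measure scores a predicted set of tags by combining its precision and its recall. For problems with $s$ tags, Zhang, Ramaswamy and Agarwal (2020) obtained convex calibrated surrogates that train $s^2+1$ separate binary probability estimators, and proved a regret transfer bound for a decoder that evaluates all of them. In this paper, we determine how many of these estimators must be evaluated on an instance if that bound is to hold up to an additive $\epsilon$. For the logistic loss the answer is
$$\Theta\big(\min\{s^2,\ s\ln s\,\ln(1/\epsilon)+s/\epsilon^2\}\big).$$
For the squared loss, which the transfer bound treats in the same way, $\ln(1/\epsilon)$ must be replaced by $1/\epsilon$. For fixed $\epsilon$ we find the exact coefficient of $s\ln s$, for these two losses and for a family between them. The optimal order is attained by a randomized decoder with two rounds of evaluations. Deterministic decoders and non-adaptive decoders both need $\Omega(s^2)$ evaluations for every fixed $\epsilon<1$.

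## 1. Introduction

In multi-label classification (MLC), each instance carries a subset of $s$ possible tags, and predictions are often evaluated by the $F_\beta$-measure. A Bayes optimal prediction can be computed from $s^2+1$ conditional probabilities (Dembczyński et al., 2011). One is the probability that no tag is active. The others, $q_{jk}$, give the probability that tag $j$ is active and that $k$ tags are active in total.

Zhang et al. (2020) learn each of these numbers by its own binary class probability estimation (CPE) model. They show that the $F_\beta$-regret of the resulting classifier is at most $O(\sqrt{\ln s})$ times the square root of the total binary regret. To make one prediction, their decoder evaluates every model and then spends $O(s^3)$ time on the results. For $\beta=1$, the number of learned scores cannot be reduced by more than a constant factor without losing convex calibration (Zhang, 2026).

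However, since the binary models are separate, any one of them can be evaluated without the others. We ask how many have to be evaluated, and give matching upper and lower bounds. The answer has two parts.

- **A search cost of order $s\ln s$.** If the labeling has $k$ tags, about $s/k$ evaluations in column $k$ of the array $(q_{jk})$ are needed to notice this, and the decoder does not know $k$.
- **An estimation cost of order $s/\epsilon^2$.** After the search, it suffices to read about $1/\epsilon^2$ suitably sampled columns. No decoder can avoid a cost of this order.

The search cost depends on the binary loss. A column may contain a few large entries that are worth predicting and many tiny entries that are not. The tiny entries are useful because they reveal which column to read. An estimator with small logistic regret must preserve them, whereas an estimator with small squared regret may erase them whenever $k\ll\sqrt s$. As a result, the coefficient of $s\ln s$ is $\ln(1/\epsilon)$ for the logistic loss and is of order $1/\epsilon$ for the squared loss.

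**Organization.** Section 2 reviews related work. Section 3 sets up the problem and states the main theorem. Section 4 gives a two-round decoder and its regret transfer bound, and Section 5 refines it to attain the exact constant. Section 6 proves the lower bounds. Section 7 relates the results to maximization from exact probabilities.

## 2. Related Work

**Bayes optimal prediction for the $F$-measure.** Dembczyński et al. (2011) and Waegeman et al. (2014) maximize the expected $F$-measure exactly from the $s^2+1$ statistics, and Dembczyński et al. (2013) turn this into a consistent plug-in method. Faster matrix arithmetic speeds up these procedures, but any method that processes the whole array takes $\Omega(s^2)$ time. Under conditional independence of the tags, $s$ marginals suffice (Ye et al., 2012; Dai & Li, 2023). We make no such assumption. We know of no earlier bounds on the number of entries of the array that must be read.

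**Convex calibrated surrogates.** Surrogates of dimension $s^2+1$ were given by Nowak-Vila et al. (2019) for least squares, and by Zhang et al. (2020) for general proper composite losses. Zhang (2026) proved that every convex calibrated surrogate for $F_1$ has dimension $\Omega(s^2)$. That result counts the scores that are learned, while ours counts the scores evaluated at one instance. One of our lower bounds perturbs the family of tied predictions constructed in that paper.

**Reductions with cheap predictions.** Tree reductions (Beygelzimer et al., 2009) and compressed sensing (Hsu et al., 2009) lower prediction costs for other losses by choosing different subproblems. Here the subproblems stay fixed and only the decoder changes.

**Sampling and search.** Our decoders combine column sampling (Frieze et al., 2004), truncated importance weights (Ionides, 2008), and Maurey's Hilbert space argument (Pisier, 1981). The allocation of probes to columns is in the spirit of Koopman (1957). The $s/\epsilon^2$ lower bound is an Assouad-type argument of the kind used in adaptive sensing (Arias-Castro et al., 2013).

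## 3. Preliminaries and Background

### 3.1. Problem Setup

**$F_\beta$-measure.** We identify labelings with subsets of $[s]$. For fixed $\beta>0$,
$$F_\beta(y,\hat y)=\frac{(1+\beta^2)\,|y\cap\hat y|}{\beta^2|y|+|\hat y|},\qquad F_\beta(\emptyset,\emptyset)=1 .$$
For a distribution $D$ over pairs $(x,y)$, the regret $\mathrm{regret}^{F_\beta}_D[h]$ is the best achievable expected $F_\beta$-measure minus that of the classifier $h$. For randomized $h$, the expectation includes its coins.

**Statistics.** At an instance $x$, write
$$q_0=\mathbf P(y=\emptyset\mid x),\qquad q_{jk}=\mathbf P(j\in y,\ |y|=k\mid x),\qquad p_k=\mathbf P(|y|=k\mid x).$$
The symbol $q$ denotes the $s\times s$ array $(q_{jk})$. Note that $q_{jk}\le p_k$ and $\sum_jq_{jk}=kp_k$.

**Binary losses.** Let $\phi$ be a proper composite binary loss with link $\gamma$. The regret of estimating a probability $t$ by $\hat t$ is
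$$d(t,\hat t)=\mathbf E\big[\phi(Y,\gamma(\hat t))-\phi(Y,\gamma(t))\big],\qquad Y\in\{\pm1\},\quad \mathbf P(Y=1)=t .$$
Scores range over $\gamma([0,1])$. For the logit link this includes $\pm\infty$. If finite scores are required, the estimates $0$ and $1$ in our lower bounds can be replaced by sufficiently close numbers.

**Definition 1** (Agarwal, 2014). The loss $\phi$ is *$\lambda$-strongly proper composite* if $d(t,\hat t)\ge\frac\lambda2(t-\hat t)^2$ for all $t,\hat t\in[0,1]$.

We assume this throughout.

**Result of Zhang et al. (2020).** Their surrogate $\psi$ is the sum of $s^2+1$ copies of $\phi$, one for each of the events defining $q_0$ and $q_{jk}$. A model $f$ gives estimates $(\hat q_0,\hat q)=\gamma^{-1}(f(x))$. Its surrogate regret is $\mathrm{regret}^\psi_D[f]=\mathbf E_x[r]$, where
$$r=d(q_0,\hat q_0)+\sum_{j,k}d(q_{jk},\hat q_{jk}).$$
Their mapping $\mathrm{decode}$ reads all the estimates and maximizes the estimated expected $F_\beta$-measure.

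**Theorem 2** (Zhang et al., 2020, Theorem 5). *For all $D$ and $f$,*
$$\mathrm{regret}^{F_\beta}_D[\mathrm{decode}\circ f]\le C_s\sqrt{\mathrm{regret}^\psi_D[f]},\qquad C_s=\frac{1+\beta^2}{\beta}\sqrt{\frac{2(\ln s+1)}{\lambda}} .$$

### 3.2. Decoding with Few Evaluations

A *probe* reads one of the $s^2+1$ estimates, that is, it evaluates one binary model. A *decoder* is a randomized procedure that makes probes, possibly adaptively, and outputs a labeling. It has no other access to $x$ or $D$.

**Definition 3.** A decoder is *$\epsilon$-accurate* if, for all $D$ and $f$, its $F_\beta$-regret is at most $\epsilon+C_s\sqrt{\mathrm{regret}^\psi_D[f]}$. We write $N_\phi(s,\epsilon)$ for the least $B$ such that some $\epsilon$-accurate decoder always makes at most $B$ probes.

Equivalently, the expected conditional regret must be at most $\epsilon+C_s\sqrt r$ for every label distribution and every collection of estimates. One direction follows from Jensen's inequality, and the other by concentrating $D$ on one instance. From now on we work at a single instance.

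The following property describes how strongly $\phi$ penalizes relative errors in small probabilities.

**Definition 4.** The loss $\phi$ has *index* $\alpha\in[1,2]$ if there are constants $\lambda',\Lambda>0$ such that:

1. $d(t,\hat t)\ge\lambda'\max(t,\hat t)^\alpha$ whenever $\max(t,\hat t)\ge2\min(t,\hat t)$;
2. if $\alpha>1$, then $d(t,0)\le\Lambda t^\alpha$ for all $t$.

The logistic loss has index 1, because its $d$ is the Kullback–Leibler divergence, which is at least $(\sqrt t-\sqrt{\hat t})^2$. The squared loss has index 2. For $1<\alpha<2$, a proper loss whose $d$ is the Bregman divergence of $t^\alpha$ has index $\alpha$.

For $0<\epsilon<1$, define
$$G(\delta)=\frac{(1+\beta^2)\delta}{\beta^2+\delta},\qquad g(\epsilon)=\max_{0<\delta\le1}\frac1\delta\ln\frac{G(\delta)}{\epsilon},$$
$$\kappa_\alpha(\epsilon)=\frac1\alpha\ln\frac1\epsilon+\Big(1-\frac1\alpha\Big)g(\epsilon).$$
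Here $G(\delta)$ is the $F_\beta$-measure of a prediction with precision 1 and recall $\delta$. Taking $\delta=1$ shows $g(\epsilon)\ge\ln(1/\epsilon)$. We have $\delta\le G(\delta)\le(1+\beta^{-2})\delta$. Together with $\ln z\le z$ and the choice $\delta=2\epsilon$, this gives $g(\epsilon)=\Theta(1/\epsilon)$ for $\epsilon\le\frac12$. Also, $g$ is finite and convex as a function of $\ln(1/\epsilon)$, so it is continuous.

Unless stated otherwise, constants in $O,\Omega,\Theta$ and $\lesssim$ depend only on $\beta$ and $\phi$. Our main result is as follows.

**Theorem 5.** *Let $\phi$ have index $\alpha$.*

*(i) For all sufficiently large $s$ and all $0<\epsilon\le\frac12$,*
$$N_\phi(s,\epsilon)=\Theta\Big(\min\Big\{s^2,\ \kappa_\alpha(\epsilon)\,s\ln s+\frac{s}{\epsilon^2}\Big\}\Big).$$

*(ii) For every fixed $0<\epsilon<1$, as $s\to\infty$,*
$$N_\phi(s,\epsilon)=(\kappa_\alpha(\epsilon)+o(1))\,s\ln s .$$

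## 4. A Two-Round Decoder and Its Regret Transfer Bound

**Additional notation.** Put $H=\sum_{k\le s}1/k$ and $\Gamma=(1+\beta^2)/\beta$. Let $\eta$ be the Euclidean distance between $(\hat q_0,\hat q)$ and $(q_0,q)$, so that $\eta^2\le2r/\lambda$. For an $s\times s$ array $Z$ and $\hat y\ne\emptyset$, define
$$S(Z,\hat y)=(1+\beta^2)\sum_{j\in\hat y}\sum_{k=1}^s\frac{Z_{jk}}{\beta^2k+|\hat y|},\qquad \|Z\|_*=\max_{\hat y\neq\emptyset}|S(Z,\hat y)| .$$
Then $S(q,\hat y)$ is the expected $F_\beta$-measure of $\hat y$. The seminorm $\|\cdot\|_*$ is monotone on nonnegative arrays.

We write $\|Z\|_2$ for the entrywise Euclidean norm, and $Z^{(k)}$ for the array that keeps column $k$ of $Z$ and is zero elsewhere. Since $F_\beta\le1$, we have $\|q^{(k)}\|_*\le p_k$. Given *caps* $m=(m_1,\dots,m_s)$, the array $Z\wedge m$ has entries $\min(Z_{jk},m_k)$.

**Lemma 6.** *(a) For every $Z$, $\|Z\|_*\le\Gamma\|Z\|_2$.*

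*(b) If $X_1,\dots,X_n$ are independent random arrays, each with at most one nonzero column, then*
$$\mathbf E\Big\|\sum_i(X_i-\mathbf EX_i)\Big\|_*\le\frac\Gamma2\Big(\sum_i\mathbf E\sum_{j,k}\frac{(X_i)_{jk}^2}{k}\Big)^{1/2}.$$

*Proof.* Let $l=|\hat y|$. Part (a) follows from Cauchy–Schwarz and
$$\sum_{k\ge1}\frac{l}{(\beta^2k+l)^2}\le\int_0^\infty\frac{l\,dt}{(\beta^2t+l)^2}=\frac1{\beta^2}.$$

For (b), define a linear map $\Phi$ into $L^2([0,\infty);\mathbb R^s)$ by $\Phi(Z)_j(t)=\sum_kZ_{jk}e^{-\beta^2kt}$. Then
$$S(Z,\hat y)=(1+\beta^2)\,\langle\Phi(Z),\ \mathbf 1_{\hat y}e^{-lt}\rangle,$$
and the second vector has squared norm $\frac12$ for every nonempty $\hat y$. Hence $\|Z\|_*\le(1+\beta^2)\|\Phi(Z)\|/\sqrt2$. If $Z$ is supported on column $k$, then $\|\Phi(Z)\|^2=\sum_jZ_{jk}^2/(2\beta^2k)$. The claim follows because variances of independent vectors in a Hilbert space add. ∎

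Let $\hat y(Z)$ maximize $S(Z,\cdot)$, where the empty labeling is given the value $\hat q_0$.

**Lemma 7.** *For every array $q'$ with $0\le q'\le q$, the conditional regret of $\hat y(Z)$ is at most*
$$\|q-q'\|_*+2\|Z-q'\|_*+2\eta .$$

*Proof.* Set $S(q,\emptyset)=S(q',\emptyset)=q_0$. Let $y^*$ be optimal and $\hat y=\hat y(Z)$. Since $q-q'\ge0$,
$$S(q,y^*)-S(q,\hat y)\le\|q-q'\|_*+S(q',y^*)-S(q',\hat y).$$
Replacing $q'$ by $Z$ changes each of the last two terms by at most $\|Z-q'\|_*+\eta$, and makes their difference nonpositive. ∎

**The decoder.** The following procedure builds a sparse substitute for an array. Our decoder runs it on $\hat q$, probes $\hat q_0$, and outputs $\hat y(Z)$.

> **Algorithm 1: Sketch**
>
> **Input:** probe access to a nonnegative $s\times s$ array $\hat A$.
>
> **Parameters:** a real $c\ge1$, an integer $n\ge1$, and a rule (*max* or *mean*).
>
> 1. In each column $k$, probe $n_k=\lceil cs/k\rceil$ entries, chosen independently and uniformly.
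> 2. Under the max rule, let $m_k$ be the largest value seen in column $k$. Under the mean rule, let $m_k$ be $8s/k$ times the average value seen.
> 3. Let $M=\sum_km_k$. If $M=0$, return $Z=0$. Otherwise put $\pi_k=\frac{m_k}{2M}+\frac1{2kH}$.
> 4. Draw $k_1,\dots,k_n$ independently from $\pi$, and probe these columns in full.
>
> **Output:** $Z=\frac1n\sum_{i=1}^n(\hat A\wedge m)^{(k_i)}/\pi_{k_i}$.

Since $n_k\le2cs/k$, this takes at most $2csH+ns$ probes.

**Lemma 8.** *Let $A\ge0$ be an array, and let $P_1,\dots,P_s$ satisfy $A_{jk}\le P_k$ and $\sum_jA_{jk}\le kP_k$. Put $P=\sum_kP_k$ and $\Delta=\|\hat A-A\|_2$.*

*(a) Under either rule,*
$$\mathbf E\big[\|Z-A\wedge m\|_*\,\big|\, m\big]\lesssim\sqrt{MP/n}+\big(1+\sqrt{H/n}\big)\Delta .$$

*(b) Under the max rule,*
$$\mathbf E\|Z-A\|_*\lesssim \frac Pc+\frac P{\sqrt n}+\big(1+\sqrt{cH/n}\big)\Delta .$$

*Proof.* (a) The case $M=0$ is trivial. Given the caps, $\mathbf EZ=\hat A\wedge m$. Capping does not increase entrywise differences, so Lemma 6(a) gives $\|\hat A\wedge m-A\wedge m\|_*\le\Gamma\Delta$.

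Next, $\sum_j(A\wedge m)_{jk}^2\le m_kkP_k$, $m_k/\pi_k\le2M$ and $1/(k\pi_k)\le2H$. By the triangle inequality,
$$\Big(\sum_{j,k}\frac{(\hat A\wedge m)_{jk}^2}{k\pi_k}\Big)^{1/2}\le\sqrt{2MP}+\sqrt{2H}\,\Delta .$$
Lemma 6(b) bounds $\mathbf E\|Z-\mathbf EZ\|_*$ by $\Gamma/(2\sqrt n)$ times this quantity.

(b) Let $R_k$ count the entries in column $k$ of $\hat A$ that exceed $m_k$. If $R_k\ge i$, then step 1 missed the $i$ largest entries (with ties ordered in advance). This has probability at most $e^{-ci/k}$. Summing over $i$ gives $\mathbf ER_k\le k/c$. Entrywise,
$$0\le(A-A\wedge m)_{jk}\le P_k\mathbf 1(\hat A_{jk}>m_k)+|\hat A_{jk}-A_{jk}| .$$
Therefore
$$\mathbf E\|A-A\wedge m\|_*\le(1+\beta^2)\sum_k\frac{P_k\,\mathbf ER_k}{\beta^2k}+\Gamma\Delta\lesssim \frac Pc+\Delta .$$

The largest error among the probed entries is at most the square root of the sum of their squared errors. Hence
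$$\mathbf Em_k\le P_k+\sqrt{n_k/s}\;\|(\hat A-A)^{(k)}\|_2 .\tag{1}$$
By Cauchy–Schwarz, $\mathbf EM\le P+\sqrt{2cH}\,\Delta$, and so $\mathbf E\sqrt{MP}\le P+\sqrt{cH}\,\Delta$. Now apply (a). ∎

To use the index of $\phi$, we separate out the entries that are estimated wrongly by more than a factor of two. Put
$$v^+_{jk}=\hat q_{jk}\mathbf 1(\hat q_{jk}>2q_{jk}),\qquad v^-_{jk}=q_{jk}\mathbf 1(\hat q_{jk}<q_{jk}/2),$$
and, when $p_k>0$, put $u_{jk}=(q_{jk}-v^-_{jk})/p_k\in[0,1]$. If $\phi$ has index $\alpha$, then
$$\sum_{j,k}(v^\pm_{jk})^\alpha\lesssim r,\qquad \tfrac12p_ku_{jk}\le\hat q_{jk}\le2q_{jk}+v^+_{jk},\qquad \sum_ju_{jk}=k-\frac1{p_k}\sum_jv^-_{jk}.\tag{2}$$

**Theorem 9.** *There is a constant $C$, depending only on $\beta$ and $\phi$, such that the following holds whenever $n\ge cH$.*

*(a) With the max rule, the expected conditional regret is at most $C(1/c+1/\sqrt n+\sqrt r)$.*

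*(b) With the mean rule, if $\phi$ has index 1, it is at most $e^{-c/16}+C(1/\sqrt n+\sqrt r)$.*

*Proof.* For (a), apply Lemma 7 with $q'=q$, and Lemma 8(b) with $A=q$ and $P_k=p_k$.

For (b), we may assume $r\le1$. By (2),
$$\mathbf EM=8\sum_{j,k}\frac{\hat q_{jk}}{k}\le16+O(r)=O(1).$$
Call column $k$ *damaged* if $\sum_jv^-_{jk}>kp_k/2$. By (2), the sum of $p_k$ over damaged columns is $O(r)$.

Consider an undamaged column with $p_k>0$. The sum of $u_{jk}$ over its probes has mean at least $n_kk/(2s)\ge c/2$. By the Chernoff bound, with probability at least $1-e^{-c/16}$ this sum is at least $n_kk/(4s)$. In that case (2) gives $m_k\ge p_k$, so the cap leaves $q^{(k)}$ unchanged. Thus
$$\mathbf E\|q-q\wedge m\|_*\le\sum_kp_k\,\mathbf P(m_k<p_k)\le e^{-c/16}+O(r).$$
Apply Lemma 7 with $q'=q\wedge m$, and Lemma 8(a). ∎

Take $c$ to be a large multiple of $1/\epsilon$ in (a), or $c=16\ln(2/\epsilon)$ in (b), and take $n=\lceil cH+4C^2/\epsilon^2\rceil$. The regret is then at most $\epsilon+C\sqrt r$, and $C\le C_s$ for large $s$. Together with Theorem 2, this proves the upper bound in Theorem 5(i). Note that the coefficient of $\sqrt r$ no longer grows with $s$.

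**Implementation.** The final maximization can also be made nearly linear in $s$. Choose $O(\epsilon^{-1}\ln s)$ sizes in $[s]$ so that each $l\in[s]$ has a chosen size $l'\in[l,(1+\epsilon)l]$. For each chosen $l'$, select the $l'$ tags with the largest values of $\sum_kZ_{jk}/(\beta^2k+l')$. This takes $O(ns)$ operations per size, since $Z$ has at most $n$ nonzero columns.

Because $Z\ge0$, the best of these labelings and $\emptyset$ attains at least a $1/(1+\epsilon)$ fraction of the maximum. This adds at most $\epsilon$ to the bound of Lemma 7. The total time is $s\cdot\mathrm{poly}(\ln s,1/\epsilon)$.

## 5. Attaining the Exact Constant

To obtain the best constant, we treat columns of large and small probability separately. Columns of small probability can be subsampled, which makes their cost negligible. Nearly all probes then go to finding the few columns of large probability.

In this section $\epsilon\in(0,1)$ is fixed, and constants may depend on it. Put
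$$\omega=(\ln s)^{1/10},\qquad \rho=\omega^{-2},\qquad \tau=\omega^{-3},\qquad K=s^{1-1/\alpha},$$
$$c_k=\begin{cases}g(\epsilon)&\text{if }k\le K,\\ \ln(1/\epsilon)&\text{if }k>K.\end{cases}\tag{3}$$

> **Algorithm 2: Search, then sketch**
>
> 1. In each column $k$ of $\hat q$, probe $n_k=\lceil c_ks/k\rceil$ independent uniform entries. Let $T_k$ be their maximum if $k\le K$, and their sum if $k>K$.
> 2. *Flag* column $k$ if $T_k\ge\tau/(2\omega)$. Probe all flagged columns in full.
> 3. Keep each unflagged column independently with probability $\rho$. Define $\hat A_{jk}=\min(\hat q_{jk},\tau)/\rho$ on kept columns, and $\hat A_{jk}=0$ elsewhere.
> 4. Run Algorithm 1 on $\hat A$ with the max rule, $c=\omega$ and $n=\lceil H/\omega\rceil$, obtaining $Z'$. Only kept columns require actual probes.
>
> **Output:** probe $\hat q_0$ and return $\hat y(Z)$, where $Z=Z'+\sum_{k\text{ flagged}}\hat q^{(k)}$.

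**Theorem 10.** *If $\phi$ has index $\alpha$, then $N_\phi(s,\epsilon)\le(\kappa_\alpha(\epsilon)+o(1))\,s\ln s$.*

*Proof.* If $r>C_s^{-2}$, every output satisfies the required bound. We may therefore assume $r=O(\omega^{-10})$ and $\eta=O(\omega^{-5})$. All estimates below are uniform over such inputs.

*Number of probes.* Step 1 uses at most $s+s\sum_kc_k/k=(\kappa_\alpha(\epsilon)+o(1))s\ln s$ probes.

We next count flags, using $n_k=O(s/k)$. As in (1),
$$\sum_{k\le K}\mathbf ET_k\le1+O(\sqrt H\,\eta)=O(1).$$
For $k>K$, (2) gives $T_k\le2T_k'+T_k''$, where $T'_k$ and $T''_k$ are the sums of $q_{jk}$ and $v^+_{jk}$ over the probes. We have $\sum_k\mathbf ET'_k=O(1)$. By convexity, and since $(s/K)^\alpha=s$,
$$\sum_{k>K}\mathbf E(T_k'')^\alpha\le\sum_{k>K}\frac{n_k^\alpha}{s}\sum_j(v^+_{jk})^\alpha=O(r).$$
The flagging threshold is $\omega^{-4}/2$. By Markov's inequality, the expected number of flags is $O(\omega^4+\omega^{4\alpha}r)=O(\omega^4)$.

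Step 4 makes at most $2\rho\omega sH+ns$ probes in expectation. Hence the expected number of probes after step 1 is $O(s\ln s/\omega)$. We stop and output $\emptyset$ if this number would exceed $s\ln s/\sqrt\omega$. Stopping has probability $o(1)$, so it adds $o(1)$ to the regret. It remains to analyze the algorithm without stopping.

*Error of the sketch.* Condition on step 1. Define $A$ from $q$ in the same way that $\hat A$ is defined from $\hat q$. Lemma 8(b) applies with $P_k=p_k/\rho$ on kept columns and $P_k=0$ elsewhere. Over the choice of kept columns, $\mathbf EP\le1$ and $\mathbf E\Delta\le\eta/\sqrt\rho$. Therefore
$$\mathbf E\|Z'-A\|_*\lesssim\omega^{-1}+\sqrt{\omega/H}+\omega^2\eta=o(1).$$
The columns of $A$ are independent, so Lemma 6(b) gives
$$\mathbf E\|A-\mathbf EA\|_*\lesssim\Big(\sum_{j,k}\frac{\tau q_{jk}}{\rho k}\Big)^{1/2}\le\sqrt{\tau/\rho}=o(1).$$
Let $q'$ equal $q$ on flagged columns and $\min(q,\tau)$ on the others. The two displays, together with Lemma 6(a) for the flagged columns, show that $\mathbf E\|Z-q'\|_*=o(1)$.

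*Cost of missed columns.* The array $q-q'$ vanishes except on unflagged columns with $p_k>\tau$. We claim that every column with $p_k>\tau$ satisfies
$$\mathbf P(k\text{ is not flagged})\cdot\|q^{(k)}\|_*\le(\epsilon+o(1))\,p_k.\tag{4}$$

Suppose first that $k\le K$. Call an entry *large* if $q_{jk}\ge p_k/\omega$, and let $\delta$ be the smaller of $1$ and the number of large entries divided by $k$. Since $\eta=o(\tau/\omega)$, probing any large entry flags the column. The column is thus missed with probability at most $e^{-g(\epsilon)\delta}$.

If $\delta<1$, the large entries contribute at most
$$(1+\beta^2)\,p_k\,\frac{\min(\delta k,l)}{\beta^2k+l}\le p_kG(\delta)$$
to the score of a prediction of size $l$. The other entries contribute at most $(1+\beta^2)p_k/\omega$. So $\|q^{(k)}\|_*\le(G(\delta)+o(1))p_k$. This also holds if $\delta=1$, because $G(1)=1$. The definition of $g$ gives $G(\delta)e^{-g(\epsilon)\delta}\le\epsilon$, which proves (4) in this case.

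Now suppose that $k>K$. By Hölder's inequality and (2),
$$\sum_jv^-_{jk}\lesssim s^{1-1/\alpha}r^{1/\alpha}\lesssim k\omega^{-5}=o(kp_k).$$
Hence $\sum_ju_{jk}\ge(1-o(1))k$. If the column is not flagged, then by (2) the sum of $u_{jk}$ over its probes is less than $1/\omega$. We apply the exponential Markov inequality with parameter $z=\sqrt\omega$, using $e^{-zu}\le1-(1-e^{-z})u$ for $u\in[0,1]$. This bounds the probability of not flagging by
$$\exp\Big(\frac z\omega-(1-e^{-z})\frac{n_k}s\sum_ju_{jk}\Big)\le\epsilon+o(1).$$
Since $\|q^{(k)}\|_*\le p_k$, (4) follows.

Summing (4) gives $\mathbf E\|q-q'\|_*\le\epsilon+o(1)$. By Lemma 7, the regret is at most $\epsilon+o(1)$. Running the algorithm with any fixed $\epsilon'<\epsilon$ therefore gives an $\epsilon$-accurate decoder for all large $s$. The theorem follows from the continuity of $\kappa_\alpha$. ∎

## 6. Lower Bounds

### 6.1. The Cost of Search

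Run a decoder on the input whose estimates are all zero. Let $J_k$ be the set of tags it probes in column $k$, and let $\hat y_0$ be its output. These depend only on its coins. Put $\bar n_k=\mathbf E|J_k|$. If the decoder makes at most $B$ probes, then $\sum_k\bar n_k\le B$.

**Theorem 11.** *Let $\phi$ have index $\alpha$, and fix $\epsilon_1<1$. Uniformly over $1/\ln s\le\epsilon\le\epsilon_1$,*
$$N_\phi(s,\epsilon)\ge(1-o(1))\,\kappa_\alpha(\epsilon)\,s\ln s .$$

*Proof.* Fix integers $1\le a\le k<s$. For a set $U$ of $a$ tags, let $y$ consist of $U$ together with $k-a$ uniformly chosen further tags. Give the decoder the estimates that equal 1 on $U\times\{k\}$ and 0 everywhere else.

The only errors are at the other entries of column $k$, whose true value is $(k-a)/(s-a)\le k/s$. Thus $r=0$ if $a=k$, and $r\le\Lambda s(k/s)^\alpha$ if $\alpha>1$. Predicting $U$ achieves the value $G(a/k)$.

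Choose $U$ uniformly, independently of the decoder's coins. If $U\cap J_k=\emptyset$, the decoder sees only zeros and outputs $\hat y_0$. By Jensen's inequality,
$$\mathbf P(U\cap J_k=\emptyset)=\mathbf E\prod_{i=0}^{a-1}\Big(1-\frac{|J_k|}{s-i}\Big)_+\ge\Big(1-\frac{\bar n_k}{s-a}\Big)_+^a .$$
Averaged over $U$, the labeling $y$ is a uniform $k$-set independent of $\hat y_0$. So $\mathbf EF_\beta(y,\hat y_0)\le(1+\beta^2)k/s$. Since conditional regret is nonnegative, every $\epsilon$-accurate decoder satisfies
$$G(a/k)\Big(1-\frac{\bar n_k}{s-a}\Big)_+^a\le\epsilon+C_s\sqrt r+(1+\beta^2)\frac ks .\tag{5}$$

Fix a small $\zeta>0$. We use (5) with $a=\lceil\delta k\rceil$ in two ranges.

- For $s^\zeta\le k\le s^{1-1/\alpha-\zeta}$, let $\delta$ attain the maximum defining $g(\epsilon)$. This range is empty if $\alpha=1$. Otherwise, $r\le\Lambda s^{-\zeta}$ in this range.
- For $s^{1-1/\alpha+\zeta}\le k\le s^{1-\zeta}$, let $\delta=1$. Here $r=0$.

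In both ranges, for large $s$, the right side of (5) is at most $\epsilon+s^{-\zeta/3}$. Since $G$ is increasing,
$$\bar n_k\ge(s-a)\big(1-e^{-L/a}\big),\qquad L=\ln\frac{G(\delta)}{\epsilon+s^{-\zeta/3}} .$$

We have $G(\delta)>\epsilon$, so $\delta=\Omega(1/\ln s)$ and $a=(1+o(1))\delta k=o(s)$. With $c_k$ as in (3), it also follows that $L/\delta=c_k-o(1)$. Moreover $\ln(1/\epsilon_1)\le c_k=O(\ln s)$, so $L/a=o(1)$. Hence
$$\bar n_k\ge(1-o(1))\,\frac{c_ks}{k}.$$
Summing over the two ranges gives
$$B\ge(1-o(1))\Big[\Big(1-\frac1\alpha-2\zeta\Big)_+g(\epsilon)+\Big(\frac1\alpha-2\zeta\Big)\ln\frac1\epsilon\Big]s\ln s .$$
Since $\zeta$ was arbitrary, this proves the theorem. ∎

**Remark.** The proof is unchanged if $C_s$ is replaced by any quantity of size $s^{o(1)}$. A moderately weaker transfer bound therefore does not remove the gap between the logistic and squared losses.

### 6.2. The Cost of Estimation

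The next bound uses exact estimates, so it holds for every $\phi$. We start from marginals under which all supersets of a core set tie. For $\beta=1$, marginals of this form appear in Zhang (2026). We then hide many weak preferences among the tied predictions.

**Theorem 12.** *There is an $\epsilon_0>0$ such that, for large $s$ and $0<\epsilon\le\epsilon_0$,*
$$N_\phi(s,\epsilon)=\Omega\big(\min\{s^2,\,s/\epsilon^2\}\big).$$

*Proof.* By monotonicity in $\epsilon$, we may assume $\epsilon\ge s^{-1/2}$.

*The distribution.* Divide the tags into $n=\lfloor s/4\rfloor$ ordered pairs and a core of size $t=s-2n\ge s/2$. Let $\mathcal K$ be the set of integers in $[s/4,s/2]$, and put $\mu_k=k/(\beta^2k+s)$.

Fix $0<\delta\le\frac12$. Draw independent uniform signs $\sigma_1,\dots,\sigma_n$. Given these, draw independent signs $\xi_{ik}$ with mean $\delta\sigma_i$, for $i\in[n]$ and $k\in\mathcal K$.

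Let $|y|$ be uniform on $\mathcal K$. Given $|y|=k$, let each core tag have marginal probability $\mu_k(1+\beta^2k/t)$. Let the two tags of pair $i$ have marginal probabilities $\mu_k(1+\xi_{ik})$ and $\mu_k(1-\xi_{ik})$.

These marginals sum to $k$. They lie in $[0,1]$, because the core marginals are at most $k/t$ and the others are at most $2k/s$. Every such vector is a convex combination of indicators of $k$-sets, so a distribution with these marginals exists. We give the decoder its exact statistics, so $r=0$.

*The scores.* Let $\bar q=\mathbf E[q\mid\sigma]$. Given $\sigma$, the columns of $q$ are independent, and $\sum_{j,k}q_{jk}^2/k\le\sum_kp_k^2=1/|\mathcal K|$. Lemma 6(b) gives
$$\mathbf E\|q-\bar q\|_*=O(s^{-1/2}).\tag{6}$$

Consider a prediction $\hat y$ of size $l$ that contains $a$ core tags. Let $w_i\in\{-1,0,1\}$ be the indicator that it contains the first tag of pair $i$, minus the indicator that it contains the second. Then
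$$S(\bar q,\hat y)=\frac{1+\beta^2}{|\mathcal K|}\sum_{k\in\mathcal K}\mu_k\,\frac{l+\beta^2ka/t+\delta\sum_i\sigma_iw_i}{\beta^2k+l}\le V+\delta W(l)\sum_i\sigma_iw_i,\tag{7}$$
where
$$V=\frac{1+\beta^2}{|\mathcal K|}\sum_{k\in\mathcal K}\mu_k,\qquad W(l)=\frac{1+\beta^2}{|\mathcal K|}\sum_{k\in\mathcal K}\frac{\mu_k}{\beta^2k+l}.$$
The upper bound also holds for the empty prediction, whose value is 0. Uniformly in $0\le l\le s$, we have $W(l)=\Theta(1/s)$.

Equality holds in (7) when $a=t$. Taking the core and the favored tag of each pair, and using (6), shows that the expected Bayes value is at least $V+\Omega(\delta)-O(s^{-1/2})$.

*What the decoder learns.* Condition on the decoder's coins. Each probe reveals at most one new sign $\xi_{ik}$. The likelihood factors over the pairs, so the posterior of $\sigma$ remains a product distribution.

Let $\theta_i$ be the current posterior mean of $\sigma_i$. A new sign $\xi$ from pair $i$ changes only $\theta_i$, and the change is
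$$\frac{\delta\xi(1-\theta_i^2)}{1+\delta\xi\theta_i},$$
which has absolute value at most $2\delta$. The vector $\theta$ is a martingale started at zero. After at most $B$ probes, it therefore satisfies $\mathbf E\|\theta\|_2^2\le4\delta^2B$, and so $\mathbf E\|\theta\|_1\le2\delta\sqrt{nB}$.

The probe answers determine $l$ and $w$. By (6) and (7), the decoder's expected value is at most
$$V+O\big(\delta^2\sqrt{B/s}\big)+O(s^{-1/2}).$$
Thus, for positive constants $b_1,b_2,b_3$,
$$\epsilon\ge b_1\delta-b_2\delta^2\sqrt{B/s}-b_3s^{-1/2}.$$
Choose $\delta=2(1+b_3)\epsilon/b_1$, which is at most $\frac12$ if $\epsilon_0$ is small. Then $b_2\delta\sqrt{B/s}\ge b_1/2$, so $B=\Omega(s/\epsilon^2)$. ∎

*Proof of Theorem 5.* Part (ii) follows from Theorems 10 and 11. The upper bound in (i) was proved in Section 4.

For the lower bound in (i), suppose first that $\epsilon\le1/\ln s$. Then $\kappa_\alpha(\epsilon)s\ln s=O(s/\epsilon^2)$, so Theorem 12 suffices. If $\epsilon>1/\ln s$, Theorem 11 supplies the search term. The estimation term comes from Theorem 12 when $\epsilon\le\epsilon_0$. Otherwise it is $O(s)$, and the search term dominates it. ∎

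### 6.3. Randomness and Adaptivity Are Both Needed

A decoder is *non-adaptive* if the positions of its probes depend only on its coins. This includes any scheme that prunes the binary models in advance and evaluates all that remain.

**Proposition 13.** *Fix $\epsilon<1$. For large $s$, an $\epsilon$-accurate decoder that is either deterministic or non-adaptive needs $\Omega((1-\epsilon)^2s^2)$ probes.*

*Proof.* Put $\nu=(1-\epsilon)/(4(1+\beta^2))$. Some integer $k\in[\nu s/2,\nu s]$ has $\bar n_k\le3B/(\nu s)$. We use the inputs from Theorem 11 with $a=k$. Then $y=U$, the estimates are exact, and the Bayes value is 1.

Suppose the decoder is deterministic and $B\le\nu s^2/6$, so that $|J_k|\le s/2$. Choose $U$ uniformly among the $k$-sets disjoint from $J_k$. The output is $\hat y_0$, and each tag lies in $U$ with probability at most $2\nu$. The expected value of $\hat y_0$ is thus at most $2(1+\beta^2)\nu<1-\epsilon$, a contradiction.

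Suppose instead that the decoder is non-adaptive, and choose $U$ uniformly among all $k$-sets. For a nonempty output $\hat y$,
$$F_\beta(U,\hat y)\le(1+\beta^2)\Big(\frac{|U\cap J_k|}{\beta^2k}+\frac{|(U\cap\hat y)\setminus J_k|}{|\hat y|}\Big).$$
The coins and $U\cap J_k$ determine $\hat y$. Given these, all tags outside $J_k$ have the same probability of lying in $U$, and this probability has mean $k/s$. Taking expectations gives
$$1-\epsilon\le(1+\beta^2)\Big(\frac{3B}{\beta^2\nu s^2}+\nu\Big),$$
which implies the claim. ∎

## 7. Relationship with the Maximizer of Dembczyński et al. (2011)

The algorithm of Dembczyński et al. (2011) takes the exact statistics $(q_0,q)$ as input. Our results also determine the randomized query complexity of solving that problem to expected regret $\epsilon$.

The upper bounds for index 1 apply with $r=0$, and the lower bounds for index 1 use only exact statistics. (A decoder defined only on valid statistics can be run on the zero input by stopping it after $B$ probes.) The query complexity is therefore given by Theorem 5 with $\kappa_1(\epsilon)=\ln(1/\epsilon)$. In particular, for every fixed $c>0$ and $\beta>0$, the smallest worst-case regret achievable by reading $c\,s\ln s$ entries is
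$$e^{-c}+o(1).$$

In the sense of Definition 3, logistic estimates thus cost no more to decode than exact probabilities, to leading order. Squared-loss estimates do cost more: with the same budget, the best additive term is of order $1/c$ for large $c$.

The plug-in method of Dembczyński et al. (2013) estimates the same array by multiclass models, where computing one entry requires normalizing over $s+1$ scores. In the binary decomposition of Zhang et al. (2020), one entry costs one score, so our probe counts are also counts of model evaluations.

## 8. Conclusion

We have determined how many of the $s^2+1$ binary estimators of Zhang et al. (2020) must be evaluated to retain their regret transfer bound up to an additive $\epsilon$. The bounds match up to constant factors for all $\epsilon\le\frac12$, and including the leading constant for fixed $\epsilon$. They also separate binary losses that strong properness does not distinguish.

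The results concern worst-case prediction cost for this family of surrogates, and they leave training unchanged. The leading constant is asymptotic: at moderate $s$ and small $\epsilon$, the term $s/\epsilon^2$ is the larger one. It would be interesting to find the corresponding trade-off when every labeling is known to contain far fewer than $s$ tags.
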